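# Near Misses Beyond Trees: An Exact Convergence Theorem and Optimal Focusing Algorithms for Version Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith and Rosenbloom proved that, for tree-structured features, a convergent set of examples remains convergent when its far misses are deleted. This article determines which negative examples can be deleted in every finite conjunctive language, whether or not the examples converge. If $t$ features are not closed under nonempty intersection, then the negatives that miss the target on at most $\max(1,t)$ features suffice for convergence, and this bound is exact in every language. Near misses therefore always suffice if and only if $t\le1$. The article also describes two incremental algorithms. For hierarchies of bounded size with $t=0$, the first learns from $p$ positives and $n$ negatives over $k$ features in time $O((p+n)k)$, improving on $O(pnk)$. The second uses only $O(k)$ bits, and in expectation needs at most twice as many random examples as candidate elimination. This factor is optimal: recognizing convergence within any smaller constant factor requires $2^{\Omega(k)}$ bits.

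## Introduction

The candidate elimination (CE) algorithm [Mitchell, 1982] keeps track of the *version space*, the set of concepts that agree with the examples seen so far. It represents this set by its most specific members, S, and its most general members, G. The examples *converge* when only the target concept is left. Even for conjunctions of Boolean features, G can become exponentially large [Haussler, 1988].

Focusing algorithms [Young *et al.*, 1977; Bundy *et al.*, 1985] keep single concepts in place of these sets. They work best with *near misses* [Winston, 1975], negatives that fall outside the target on exactly one feature. The other negatives are *far misses*. The Near Miss Convergence Theorem [Smith and Rosenbloom, 1990] states that far misses are never needed for convergence when every feature is a tree. The accompanying Incremental Non-Backtracking Focusing (INBF) algorithm saves each negative until it is recognized as a near miss, and takes time $O(pnk)$ and space $O(nk)$. Smith and Rosenbloom expected an extension to upper semi-lattices, and left open the case in which values have several least common parents.

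Later work replaced G by a list of negatives [Hirsh, 1992], studied languages closed under conjunction [Ganter and Kuznetsov, 2003], and reduced most version space operations to finding one consistent concept [Hirsh *et al.*, 2004]. Products of arbitrary classes have been studied for a learner that can construct its own near misses by queries [Caulfield and Seshia, 2019]. These results do not determine which of a given set of far misses are needed in a general language.

This article answers that question. For every language and every $r$, Theorem 1 gives the exact size of the smallest version space that depends on a negative missing on $r$ features. The tree theorem and its expected extension to semi-lattices are the special case of a one-concept version space with $t=0$.

Theorem 2 concerns the stronger step of discarding every negative that merely *looks* like a far miss when it arrives. With random examples this costs a factor of at most two, and only exponential memory can do better. Exponential storage is known to be necessary for answering classification queries after arbitrary example sequences [Wu, 2026], and memory bounds are known for learning other classes from random examples [Raz, 2016; Brown *et al.*, 2022]. We know of no earlier sharp tradeoff for recognizing convergence.

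The next section shows why far misses can matter. The algorithms and their costs follow. Theorem 1 is then proven and applied to incompletely learned concepts. The last sections prove Theorem 2 and discuss limitations.

## Rival Values

Feature $i$, for $1\le i\le k$, has a finite set $X_i$ of *observables* and a hierarchy $H_i$ of *values*. Each value is a nonempty subset of $X_i$. We require only that $H_i$ contain $\mathrm{ANY}=X_i$ and at least one other value. An example is a point of $\prod_iX_i$, and a concept is a product $E=\prod_iE_i$ of values.

A *sample* for a target concept $C$ is a pair $(P,N)$ of sets of examples with $\emptyset\ne P\subseteq C$ and $N\cap C=\emptyset$. Its version space $V(P,N)$ consists of the concepts that contain $P$ and avoid $N$. These concepts are *consistent*, and the sample is *convergent* if $V(P,N)=\{C\}$. Write $P_i$ for the set of observables occurring on feature $i$ in $P$.

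**Definition 1 (Rivals)** *Distinct values $A,B$ of a feature are rivals if $A\cap B\ne\emptyset$ and both are minimal among the values containing $A\cap B$. A feature is irregular if it has rivals, and regular otherwise. The number of irregular features is $t$.*

**Observation 1** *Two distinct minimal values containing the same nonempty set are rivals. Rivals are incomparable, and their intersection is not a value. Consequently a feature is regular iff every nonempty set of observables has a least containing value, iff its values are closed under nonempty intersection.*

Trees are regular. When all singletons are values, the regular features are exactly the upper semi-lattices.

As an example, take two features whose values are the four seasons, $A=$ not-winter, $B=$ not-summer, and ANY. Let the target be $A\times A$. The positives (spring, spring) and (autumn, autumn) leave the nine concepts built from $A$, $B$, and ANY. The near misses (winter, summer) and (summer, winter) eliminate all but $A\times A$ and $B\times B$. The far miss (winter, winter) then completes convergence. It cannot be deleted, because the two features can switch to their rivals together although neither can switch alone.

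## The Algorithm

Figure 1 gives the Watched Focusing (WF) algorithm for regular features. It maintains `lower`, the least concept covering the positives. Since the values above `lower[i]` need not form a chain, INBF's upper bound is replaced by a set of *live* values for each feature.

Feature $i$ of a negative $x$ is *possibly guilty* if $x_i\notin$ `lower[i]`. INBF reexamines every saved negative after each positive. WF watches two possibly guilty features of a saved negative, and returns to it only when one of them is cleared. This is the head/tail device used for unit propagation in [Zhang and Stickel, 1996].

```
WF()
  live[i] = H_i; lower[i] = {}; all wait-lists empty
  LOOP over the examples; collapse if any live[i] becomes empty
    For a positive example, x
      FOR each feature i DO
        Remove from live[i] the values not containing x[i]
        lower[i] = smallest value in live[i]
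      FOR each i and each y that has just entered lower[i] DO
        FOR each z on wait-list[i,y] DO WATCH(z)
    For a negative example, x
      x.head = 1; x.tail = k; WATCH(x)
    IF a positive has been seen and each live[i] has one value
    THEN announce convergence

WATCH(x)                       (head and tail are those of x)
  Take x off its wait-lists, if any
  WHILE head <= tail and x[head] in lower[head] DO head = head+1
  WHILE head <  tail and x[tail] in lower[tail] DO tail = tail-1
  CASE head > tail : collapse
       head = tail : Remove from live[head] the values
                     containing x[head]. Discard x.
       head < tail : Put x on wait-list[head, x[head]]
                     and on wait-list[tail, x[tail]].
```

Figure 1: Watched Focusing

To check the algorithm, suppose that a positive has been seen. The set `live[i]` consists of the values that contain $P_i$ and avoid the observables excluded by WATCH. If it is nonempty, its smallest member is the least value containing $P_i$. Every consistent concept contains `lower`, and so can reject a negative only on a possibly guilty feature. Hence consistent concepts use only live values, and a collapse means that none exists.

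Conversely, suppose there has been no collapse. Each negative is either waiting with two possibly guilty features, or is rejected by all live values of some feature. So `lower` is consistent, and remains so when any one feature is changed to a live value. WF therefore announces exactly when the examples converge.

Irregular features are handled by running one copy of WF, on the regular features, for each assignment $\alpha$ of values to the irregular features. There are
$$w=\prod_{i\text{ irregular}}|H_i|$$
copies. A copy collapses on a positive that $\alpha$ does not cover, and ignores negatives that $\alpha$ does not cover. The version space is the disjoint union of those of the copies. Convergence is announced when exactly one copy survives and that copy has converged.

The Discarding Focusing (DF) algorithm is the same, except that it discards $x$ when `head < tail`. It keeps no examples. Every consistent concept still belongs to a surviving copy and uses only live values, so DF never announces too early.

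## Time/Space Summary

Let $h=\sum_i|X_i||H_i|$ be the size of the tables describing the language, and consider one copy of WF. Every call of WATCH on a negative, after the first, moves one of its pointers. With doubly linked wait-lists, the total cost is $O(k)$ per negative. If observables are marked when first required or excluded, each causes at most two scans of $H_i$. Also, `lower[i]` changes at most $|H_i|$ times, at a cost of $O(|X_i|)$ each.

WF thus takes time $O(w((p+n)k+h))$ and space $O(w(nk+h))$. DF has the same time bound and needs $O(wh)$ bits. The table assumes hierarchies of bounded size and $n\ge1$. For trees and semi-lattices, $w=1$.

| Worst Case Analysis | INBF | WF | DF |
|---|---|---|---|
| Features | trees | arbitrary | arbitrary |
| Time | $O(pnk)$ | $O(w(p+n)k)$ | $O(w(p+n)k)$ |
| Space | $O(nk)$ | $O(wnk)$ | $O(wk)$ |

For $w=1$ the time is linear in the input. The next two propositions show that the space is then optimal, and that the factor $w$ cannot be replaced by a polynomial unless P = NP.

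We use the following notation in an arbitrary language. For each feature, fix a maximal value $A_i\ne\mathrm{ANY}$, one observable inside $A_i$, and one outside. For a set $J$ of features, let $e(J)$ be the example with the outside observables on $J$ and the inside observables elsewhere. Let $C^R$ be the concept with $A_i$ on the features of $R$ and ANY elsewhere. Then $e(J)$ is negative for $C^R$ iff $J$ meets $R$.

**Observation 2** *Consider examples of $C^R$ whose negatives all have the form $e(J)$.*

1. *If $i\in R$ and no negative has $J\cap R=\{i\}$, then $C^{R\setminus\{i\}}$ is also consistent.*
2. *If every $i\in R$ has such a negative, and the positives include $\prod_iA_i$ and examples $e(J)$ whose sets $J$ cover all features outside $R$, then the sample is convergent.*

In the second case the positives force ANY outside $R$ and leave only $A_i$ or ANY on $R$. The near miss on $i$ then rules out ANY.

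**Proposition 1** *In any language, and for $k\le n\le2^{\lfloor k/4\rfloor}$, a one-pass algorithm needs $\Omega(nk)$ bits to decide with probability $2/3$ whether a sample with at most $2n$ negatives is convergent.*

*Proof.* Divide the features into $\lfloor k/4\rfloor$ address pairs, one flag $z$, and at least $k/2-1$ data features. Give each $j\le n$ a distinct address, consisting of one feature from each pair. Given arbitrary sets $K_1,\dots,K_n$ of data features, present the negatives $e(J_j)$, where $J_j=\mathrm{address}(j)\cup\{z\}\cup K_j$.

To find out afterward whether $l\in K_j$, let $R$ consist of $z$, $l$, and the address features outside $\mathrm{address}(j)$. Present the positives $\prod_iA_i$ and $e(\{1,\dots,k\}\setminus R)$, and the negatives $e(\{i\})$ for $i\in R\setminus\{z\}$. All labels agree with $C^R$. Every $J_{j'}$ with $j'\ne j$ contains an address feature of $R$. By Observation 2, the sample converges iff $J_j\cap R=\{z\}$, that is, iff $l\notin K_j$.

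A message from which any requested one of $m$ arbitrary bits can be recovered with probability $2/3$ has length $\Omega(m)$ [Kremer *et al.*, 1999]. Here the message is the algorithm's memory, and $m=\Omega(nk)$. □

**Proposition 2** *Fix any irregular hierarchy and use it for every feature. Then deciding convergence is coNP-hard.*

*Proof.* Given a 3-CNF formula $\varphi$, with no variable repeated in a clause, form $\psi$ from the clauses $\neg z\vee c$ for each clause $c$ and $z\vee\neg v$ for each variable $v$. The all-false assignment satisfies $\psi$. There is another solution iff $\varphi$ is satisfiable.

Use one feature for each variable of $\psi$. Fix rivals $A,B$ and observables $q\in A\cap B$ and $a\in A\setminus B$. The positives are $(y,\dots,y)$ for $y\in A\cap B$. The negatives are the following, with $q$ on all features not mentioned:

- all examples with an observable outside $A\cup B$ on one feature;
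- for each clause, all examples with $a$ on its unnegated variables and members of $B\setminus A$ on its negated variables.

This sample has polynomial size. Every solution of $\psi$ gives a consistent concept, with $B$ for true and $A$ for false. Conversely, a consistent $E$ has $A\cap B\subseteq E_i\subseteq A\cup B$. Call variable $i$ true if $E_i\not\subseteq A$. Otherwise $E_i=A$ by minimality. If this assignment falsified a clause, $E$ would cover one of that clause's negatives. So $A^k$ is the only consistent concept iff $\varphi$ is unsatisfiable. □

## General Convergence Theorem

Feature $i$ of an example $x$ is *guilty* if $x_i\notin C_i$. The *order* of $x$ is its number of guilty features. Let

$$N_r=\{x\in N\mid x\text{ has order at most }r\}.$$

Thus $N_1$ is the set of near misses. The *depth* of a sample is the least $r\ge0$ for which $V(P,N_r)=V(P,N)$.

When $t=1$, let $\kappa$ be the minimum, over all rivals $A,B$, of the number of values $Y$ with $A\cap B\subseteq Y\subseteq A\cup B$. Since $A$ and $B$ are counted, $\kappa\ge2$.

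**Theorem 1 (General Convergence Theorem)** *In every language and for every $1\le r\le k$, samples of depth $r$ exist, and the smallest version space of such a sample has size exactly*
$$\mu(r)=\begin{cases}2^r-1&\text{if }t=0,\\ \min\{2^r-1,\;2^{r-1}+\kappa-2\}&\text{if }t=1,\\ 2^{\max(r-t,\,0)}&\text{if }t\ge2.\end{cases}$$
*In particular, if $(P,N)$ is convergent then so is $(P,N_{\max(1,t)})$, and in no language can $\max(1,t)$ be lowered. The positives and near misses of every convergent sample are themselves convergent if and only if at most one feature is irregular.*

### Lemmas and Observations

**Observation 3** *Let $D\in V(P,N_{r-1})$. If a concept $E$ satisfies $P\subseteq E\subseteq D$, and $E_i\not\subseteq C_i$ for at most $r-1$ features, then $E\in V(P,N)$.*

Indeed, a negative covered by $E$ would belong to $N_{r-1}$ and be covered by $D$.

**Lemma 1** *Every sample of depth $r\ge1$ has at least $\mu(r)$ consistent concepts.*

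**Lemma 2** *Let $1\le r\le k$ and $0\le s\le\min(r,t)$. There is a sample of depth $r$ whose number of consistent concepts is at most $2^r-1$ if $s=0$, at most $2^{r-1}+\kappa-2$ if $s=t=1$, and at most $2^{r-s}$ if $s\ge2$.*

### Proof of Theorem 1

Lemma 1 gives the lower bound. To attain it, apply Lemma 2 with $s=0$ if $t=0$ or $r=1$. Otherwise use the better of $s=0$ and $s=1$ if $t=1$, and $s=\min(r,t)$ if $t\ge2$. The remaining statements follow because $\mu(r)=1$ exactly when $r\le\max(1,t)$. □

### Proof of Lemma 1

Since the depth is $r$, some $D\in V(P,N_{r-1})$ covers a negative $x$ of order exactly $r$. Call feature $i$ *split* if no value $L_i$ satisfies
$$P_i\subseteq L_i\subseteq C_i\cap D_i.$$
For every other feature, fix such an $L_i$. By Observation 1 a split feature is irregular, so the number $s$ of split features is at most $t$. If $s\ge r$, then $\mu(r)=1$ and the target suffices. Assume $s<r$.

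Choose a set $\Gamma$ of $r-s$ guilty features of $x$ that are not split. For each proper subset $J$ of $\Gamma$, let $E^J$ have the value $D_i$ on $J$ and on the split features, and $L_i$ elsewhere. Each $E^J$ is consistent by Observation 3. These $2^{r-s}-1$ concepts are distinct, because $x_i\in D_i\setminus L_i$ for $i\in\Gamma$.

(1) If $s=0$, we have $2^r-1\ge\mu(r)$ concepts.

(2) If $s\ge1$ and $t\ge2$, note that $C_i\ne D_i$ on a split feature. So $C$ is a further consistent concept, and the total is $2^{r-s}\ge\mu(r)$.

(3) If $s=t=1$, let feature 1 be split. Choose values $A\subseteq C_1$ and $B\subseteq D_1$, each minimal among those containing $P_1$. They are distinct because the feature is split, so they are rivals. Put $L=\prod_{i>1}L_i$. Neither $A\times L\subseteq C$ nor $B\times L\subseteq E^\emptyset$ covers a negative. Hence $Y\times L$ is consistent for every value $Y$ between $A\cap B$ and $A\cup B$. There are at least $\kappa$ such concepts, and they differ from the $2^{r-1}-2$ concepts $E^J$ with $J\ne\emptyset$. □

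### Proof of Lemma 2

Number the features so that the first $s$ are irregular, and choose values as follows.

- For $i\le s$, let $A_i,B_i$ be rivals. If $s=t=1$, use a pair attaining $\kappa$.
- For $s<i\le r$, let $B_i=\mathrm{ANY}$ and let $A_i$ be maximal among the other values.
- For $i>r$, let $A_i=B_i=\mathrm{ANY}$.

Put $C=\prod_iA_i$, $D=\prod_iB_i$, and $P=C\cap D$. Let $N$ contain all examples outside $C\cup D$, and all examples in $D$ of order $r$. The latter exist because $B_i\not\subseteq A_i$ for $i\le r$. Thus $D$ lies in $V(P,N_{r-1})$ but not in $V(P,N)$. No example has order above $r$, so the depth is exactly $r$.

Let $E$ be consistent. Then $E\subseteq C\cup D$ and $E_i\supseteq A_i\cap B_i$ for every $i$. In particular, $E_i\in\{A_i,B_i\}$ for $i>s$.

(1) Suppose $E\subseteq D$. Minimality gives $E_i=B_i$ for $i\le s$. Since $E\ne D$, there are at most $2^{r-s}-1$ such concepts. If $s=0$, then $C\subseteq D$ and this is the only case.

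(2) Suppose $E\subseteq C$. Minimality gives $E=C$.

(3) Otherwise $E_i\not\subseteq A_i$ and $E_j\not\subseteq B_j$ for some $i$ and $j$, and necessarily $j\le s$. Every such pair has $i=j$, for otherwise $E$ would contain a point outside both $C$ and $D$. It follows that $E_l=A_l\cap B_l$ for all $l\ne j$. This is impossible if $s\ge2$, since the intersection of rivals is not a value. If $s=t=1$, then $E$ is determined by $E_1$, which lies between $A_1\cap B_1$ and $A_1\cup B_1$ and is neither $A_1$ nor $B_1$. This gives at most $\kappa-2$ concepts.

Adding the counts proves the lemma. □

## Incompletely Learned Concepts

In every language, $\mu(r)\ge2^{r-\max(1,t)}$. So when $m$ concepts remain, the positives and the negatives of order at most
$$\max(1,t)+\log_2m$$
determine the entire version space. Deleting the other negatives changes the classification of no instance. Any consistent concept can play the role of the target in Theorem 1, so orders may be measured from the concept held by any surviving copy of WF. The true target need not be known.

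## Discarding Theorem

INBF and WF save negatives because an apparent far miss may turn out to be a near miss. We now determine what this storage gains when examples are drawn independently from a fixed distribution and labeled by the target. Let $T$ be the number of draws until they form a convergent sample. This is the number that CE and WF need.

A *$b$-bit learner* is a possibly randomized machine with at most $2^b$ states, which changes state on each labeled example. It announces convergence by entering an absorbing state. Its computation time is unrestricted. It is *$\delta$-sound* if, on every finite sequence with two or more consistent concepts, it announces with probability at most $\delta$.

**Theorem 2 (Discarding Theorem)**

*(a) DF is 0-sound and uses $O(wh)$ bits. For every target and distribution, it announces after at most $2\,\mathbb E T$ examples in expectation.*

*(b) For every $0<\varepsilon<1$ there are $c>0$ and $k_0$ with the following property. In every language with $k\ge k_0$ features, and for every $\delta$-sound learner with at most $2^{ck}$ bits, there are a target and a distribution with $\mathbb ET<\infty$ on which the learner announces within $(2-\varepsilon)\,\mathbb ET$ examples with probability at most $\delta+\varepsilon$.*

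*(c) If $t$ is sufficiently large in terms of $\varepsilon$, the conclusion of (b) holds for $\delta$-sound learners with at most $2^{t/2}$ bits, with $2^{t/5}\,\mathbb ET$ in place of $(2-\varepsilon)\,\mathbb ET$.*

For regular hierarchies of bounded size, then, $O(k)$ bits achieve the factor two, and any smaller constant takes exponentially many bits. By part (c), a constant factor in general requires memory exponential in $t$.

### Lemmas and Observations

It is convenient to let each example arrive according to its own independent Poisson process. Let $\Lambda$ be the total rate and $\tau$ the time of convergence.

**Observation 4** *The successive arrivals are independent and identically distributed, and $\mathbb ET=\Lambda\,\mathbb E\tau$. By Chebyshev's inequality, the probability of announcing within $(1-\eta)\Lambda u$ examples exceeds the probability of announcing by time $u$ by at most $1/(\eta^2\Lambda u)$.*

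The next lemma says that a small memory rarely notices when a random group of examples is withheld. It rests on the standard mutual information form of Shearer's inequality [Chung *et al.*, 1986; Ganor *et al.*, 2014]. Total variation distance is written $d$.

**Lemma 3** *Let $Y_1,\dots,Y_m$ be independent arrival processes, and let $M$ be a jointly distributed random variable with at most $2^b$ values. Let $O$ be a random set of indices, independent of all these, that contains each index with probability at most $\theta$. For each possible $O$, suppose the event $F_O$ that the processes in $O$ have no arrivals has probability at least $\gamma$. Then*
$$\mathbb E_O\,d\big(\mathrm{law}(M\mid F_O),\,\mathrm{law}(M)\big)\le\sqrt{\theta b/\gamma}.$$

### Proof of Theorem 2

**(a)** Soundness and space were shown above. Draw examples until they converge, and then draw further examples until these converge on their own. The expected total is $2\,\mathbb ET$, so it suffices to show that DF has announced by then.

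On each regular feature, $C_i$ is the least value covering the positives of the first part, since otherwise it could be specialized consistently. Hence, throughout the second part, every surviving copy has `lower` equal to $C$ on the regular features.

Suppose the copy for $\alpha$ survives both parts. Let $E$ be the concept formed from $\alpha$ and `lower`, with at most one regular feature changed to another live value. Then $E$ covers all positives. Each negative of the second part is rejected by $\alpha$, or has two guilty regular features, or is rejected by all live values of one feature. So $E$ is consistent with the second part, and $E=C$. Thus only the target's copy survives, its live sets are singletons, and DF announces.

**(b)** Put $\eta=\varepsilon/10$ and $\beta=1-\eta$. Fix an integer $g\ge2$ with $1/\ln g\le\eta$ and $\exp(-g^\eta)\le\eta$. Let $a=\lfloor k/(8g+1)\rfloor$ and $\lambda=2^a\ln a$. Choose $c>0$ so that $2^{ck}\le(5/4)^a$ for all large $k$. Terms written $o(1)$ tend to zero as $k$ grows, uniformly in the language and the learner.

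(1) *The distribution.* Partition the features uniformly at random into a set $R$ of size $a$ and groups $Q_1,\dots,Q_g$ of fixed sizes, each at least $8a$. In the notation of Observation 2, the target is $C^R$. Three kinds of examples arrive:

- the points of $\prod_iA_i$, at a fixed rate high enough that all appear within expected time $\eta$;
- each positive $e(Q_j)$, at rate $\ln g$;
- each negative $e(J)$ with $J\cap R\ne\emptyset$, at rate $\lambda2^{-k}$.

The near misses on a given $i\in R$ have total rate $\ln a$. By Observation 2, the sample has converged once all the positives and a near miss on each $i\in R$ have arrived. For every partition and large $k$, a union bound gives
$$\mathbb E\tau\le\eta+1+\int_1^\infty\big(g^{1-u}+a^{1-u}\big)\,du\le1+3\eta.$$
Hence $(2-\varepsilon)\mathbb ET\le(1-\eta)\Lambda\cdot2\beta$. Since $\Lambda\to\infty$, Observation 4 reduces the claim to showing that the learner announces by time $2\beta$ with probability at most $\delta+\eta+o(1)$. We prove this on average over the partition, so it holds for some partition.

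(2) *A stream that does not converge.* Call $[0,\beta]$ the first phase and $(\beta,2\beta]$ the second. Choose $i$ uniformly among the features of $R$ that have no near miss in the second phase. Such a feature fails to exist with probability
$$(1-a^{-\beta})^a\le\exp(-a^\eta)=o(1),$$
and in that event choose $i$ uniformly from $R$.

Form the *altered stream* by deleting the first-phase near misses on $i$. Except with probability $o(1)$, both $C^R$ and $C^{R\setminus\{i\}}$ are consistent with it through time $2\beta$. The learner therefore announces on it by that time with probability at most $\delta+o(1)$.

Let $W$ be the record of first-phase positives and their arrival times. For a set $K$ of features, let $\nu_{W,K}$ be the law of the learner's state at time $\beta$ when it receives $W$ together with the negatives $e(J)$, $J\cap K\ne\emptyset$, each at rate $\lambda2^{-k}$.

Condition on the partition, $W$, the second phase, and $i$. The state at time $\beta$ then has law $\nu_{W,R}$ in the true stream and $\nu_{W,R\setminus\{i\}}$ in the altered stream. The two second phases are identical. It remains to show that
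$$\mathbb E\,d\big(\nu_{W,R},\,\nu_{W,R\setminus\{i\}}\big)\le\eta+o(1).\tag{$*$}$$

(3) *The first phase hides the difference.* Let $U$ be the set of features that lie in no group appearing in $W$. All groups appear with probability $(1-g^{-\beta})^g\le\exp(-g^\eta)\le\eta$. Fix a $W$ in which some group is missing, so that $|U|\ge8a$.

The joint law of the partition, the timed sets $J$ of the second and third kinds, and $i$ is invariant under permutations of the features. It is also independent of the arrivals of the first kind. A permutation of $U$ fixes every group recorded in $W$. Given $W$, each of $R$ and $R\setminus\{i\}$ is therefore uniform among the subsets of $U$ of its size. Let $K$ be either one.

Call a set $J$ *heavy* if $|J\cap U|\ge|U|/4$. By Hoeffding's inequality, at most a fraction $\exp(-|U|/8)\le\exp(-a)$ of all sets are not heavy. Omitting their arrivals changes $\nu_{W,K}$ by at most $\lambda\exp(-a)$.

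For *every* heavy $J$, take a fresh process $Y_J$ of rate $\lambda2^{-k}$ on $[0,\beta]$. Let $M$ be the state reached when the learner receives $W$ and all these arrivals $e(J)$, labeled negative. The law of $M$ depends on $W$ but not on $K$. Let $O$ be the family of heavy sets disjoint from $K$. Conditioning on $F_O$ yields exactly the stream defining $\nu_{W,K}$, with the non-heavy sets omitted.

A fixed heavy set is disjoint from $K$ with probability at most $(3/4)^{a-1}$. The sets disjoint from $K$ have total rate $\lambda2^{-|K|}\le2\ln a$, so $F_O$ has probability at least $a^{-2}$. Lemma 3 gives
$$\mathbb E_K\,d\big(\nu_{W,K},\mathrm{law}(M)\big)\le\lambda\exp(-a)+a\sqrt{(3/4)^{a-1}(5/4)^a}=o(1).$$
This holds for both choices of $K$, so the triangle inequality proves $(*)$.

**(c)** Choose rivals $A_i,B_i$ on each irregular feature. Throughout this construction the regular features are unrestricted. Let $C$ have the values $A_i$, and let $P$ contain all examples with $x_i\in A_i\cap B_i$ on every irregular feature. For each nonempty set $J$ of irregular features, let $N^J$ contain the examples with $x_i\in B_i\setminus A_i$ on $J$ and $x_i\in A_i\setminus B_i$ on the other irregular features. Let $N$ consist of all the $N^J$, together with every example having some $x_i\notin A_i\cup B_i$.

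This sample is convergent. A consistent $E$ has ANY on the regular features and $A_i\cap B_i\subseteq E_i\subseteq A_i\cup B_i$ on the others. Put $J=\{i\mid E_i\not\subseteq A_i\}$. Outside $J$, minimality gives $E_i=A_i$. If $J$ were nonempty, $E$ would meet $N^J$. So $E=C$.

Let $N'\subseteq N$ be minimal such that $(P,N')$ is convergent, and put $m=|N'|$. The concept obtained from $C$ by switching to $B_i$ on $J$ covers $P$ and no negative outside $N^J$. So $N'$ meets each of the disjoint sets $N^J$, and $m\ge2^t-1$.

Let each member of $N'$ arrive at rate 1, and let the members of $P$ arrive fast enough that all appear within expected time 1. Then $\mathbb E\tau\le2+\ln m$. Put $u=\lceil2\cdot2^{t/5}(2+\ln m)\rceil$, and choose $x\in N'$ uniformly. For $0\le j\le u$, let stream $j$ run until time $u$ with $x$ withheld after time $j$. Stream $u$ is the true stream. By the minimality of $N'$, the learner announces on stream 0 with probability at most $\delta$.

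To compare streams $j-1$ and $j$, apply Lemma 3 to the arrivals of the negatives during $(j-1,j]$. Take $M$ to be the state at time $j$ in the true stream, $O=\{x\}$, $\theta=1/m$, and $\gamma=1/3$. The states at time $j$ in the two streams have laws $\mathrm{law}(M\mid F_O)$ and $\mathrm{law}(M)$, and given $x$ the streams agree after time $j$. So their announcement probabilities, averaged over $x$, differ by at most $\sqrt{3b/m}$.

Summing over $j$, the learner announces on the true stream by time $u$ with probability at most
$$\delta+u\sqrt{3\cdot2^{t/2}/m}=\delta+O(t\,2^{-t/20}).$$
Observation 4 with $\eta=1/2$ completes the proof. □

### Proof of Lemma 3

Measure information in nats. For a set $Z$ of indices not containing $j$, independence gives $I(M;Y_j\mid Y_Z)=I(M,Y_Z;Y_j)$, which can only increase as $Z$ grows. So for each fixed $O$, the chain rule gives
$$I(M;Y_O)\le\sum_{j\in O}I(M;Y_j\mid Y_1,\dots,Y_{j-1}).$$
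Averaging over $O$ yields $\mathbb E_O\,I(M;Y_O)\le\theta\,I(M;Y_1,\dots,Y_m)\le\theta b$.

Now $I(M;Y_O)$ is the expected relative entropy of $\mathrm{law}(M\mid Y_O)$ from $\mathrm{law}(M)$. Keeping only the outcome $F_O$ and applying Pinsker's inequality, we obtain
$$I(M;Y_O)\ge2\gamma\,d\big(\mathrm{law}(M\mid F_O),\mathrm{law}(M)\big)^2.$$
The lemma follows by averaging over $O$ and applying Jensen's inequality. □

## Conclusions and Limitations

Near miss convergence holds exactly when at most one feature is irregular, and that feature may have any structure. Each further irregular feature raises the required order of negatives by one. For regular hierarchies of bounded size, convergence can be recognized incrementally in linear time and optimal space. With random examples the saved negatives can be dropped at a cost of a factor of two, and no subexponential memory guarantees a smaller factor.

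The results assume finite hierarchies, conjunctive concepts, correct labels, and at least one positive example. The lower bounds concern recognizing that the examples have converged. They do not prevent a learner from guessing the target earlier. Finally, the memory needed for a constant factor lies between $2^{t/2}$ and $O(wh)$ bits when $t$ is large. Its exact rate of growth for a given hierarchy remains open.
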